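# One Hash, One Budget: A Short Proof of Sub-linear k-Way Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li showed that approximate near neighbor search under **3-way Jaccard** similarity takes $O(n^\rho\log_{1/cR_0}n)$ query time and $O(n^{1+\rho})$ space. Their proof encodes data and queries differently and then appeals to the classical analysis of *locality sensitive hashing (LSH)*. We give a short proof from first principles. Data and queries use the same hash, each table is an array of $n$ lists, and the search runs on a fixed budget. A search fails only by spending its whole budget, so one geometric series for the expected spending proves the theorem. The query time is worst-case, and the same tables answer $k$-way queries for every $k$.

## 1 Introduction and Motivation

The *resemblance* of sets $S_1,\dots,S_k\subseteq\Omega=\{0,\dots,D-1\}$ is

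$$Sim(S_1,\dots,S_k)=\frac{|S_1\cap\dots\cap S_k|}{|S_1\cup\dots\cup S_k|}.$$

For $k=3$ it measures how well a candidate fits two queries at once, as when one item must be recommended to two users. The main theorem of Shrivastava and Li [11, Theorem 1] says that a good candidate can be found in sub-linear time.

The simplest complete proof we know of combines their bucketing scheme with the classical LSH argument [7, 8], of which [5, Section 3.1] is a concise account. We remove **three** components of that proof.

**(i) The asymmetric encoding:** In [11], two auxiliary maps turn a three-way agreement into a match between a data key and a query key. We skip a table whenever the two query sets hash differently. This is the only effect those maps have.

**(ii) The dictionary:** A classical bucket key is a tuple of about $\log n$ hash values. To get linear space per table and worst-case lookups, [5] uses fingerprints and perfect hashing. Our hash is already an array index. Its accidental collisions are counted with the other false candidates and never have to be resolved.

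**(iii) The two failure events:** The classical proof bounds the probability of missing the neighbor in every table. It separately bounds the probability of meeting too many false candidates, and then tunes constants for a union bound. We charge tables and false candidates to the same budget, which leaves one event and one inequality. This is the main simplification.

**Organization** Section 2 discusses earlier work, and Section 3 states the problem. Section 4 contains the whole proof. Section 5 applies it to the close pair and best cluster problems.

## 2 Classical LSH and Related Work

No result in this section is assumed later. We record where the ingredients come from.

**Minwise hashing** Representing a set by its first element in a random order is due to Broder [3]. The three-way collision identity appears in [10, 11], and [10] also shortens hash values at the price of accidental collisions. Combining random labels is the tabulation idea from universal hashing [4]. Implementations of LSH likewise reduce a tuple to an array index by a random sum [2].

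**Stopping the search** Independent tables, each combining several hashes, and a cutoff on the search are due to Indyk and Motwani [8]. Our geometric series is the calculation behind Wald's identity [12]. The resulting quantity, cost per table divided by success probability per table, is also used by Christiani, Pagh and Thorup [6] for exact search. Our contribution is to arrange the search so that this calculation alone gives the guarantee.

**Queries with several points** Kaplan and Tenenbaum [9] treat other similarities between a group and a point. They also go through asymmetric hashing and the classical theorem.

## 3 Problem Formulation

Let $\mathcal C$ be a collection of $n\ge2$ subsets of $\Omega$. Fix $0<R_0\le1$ and $0<c,\delta<1$. An empty set forces resemblance $0$, so we assume all sets are nonempty.

**Definition 1** (*3-way $c$-NN*). *Preprocess $\mathcal C$ so that the following holds for each fixed query $(S_1,S_2)$. If some $S^*\in\mathcal C$ has $Sim(S_1,S_2,S^*)\ge R_0$, then with probability at least $1-\delta$ the search returns an $S\in\mathcal C$ with $Sim(S_1,S_2,S)\ge cR_0$.*

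Throughout, we write

$$s=cR_0,\qquad \rho=1-\frac{\log 1/c}{\log 1/c+\log 1/R_0},\qquad\text{so that}\qquad R_0=s^\rho .$$

We use the usual LSH accounting, which is implicit in [11]. One minwise hash evaluation or one resemblance computation counts as one operation. Space is the number of words in the tables, excluding the sets themselves and the descriptions of the hash functions.

## 4 Sub-linear 3-way $c$-NN on a Single Budget

**Theorem 1** *The 3-way $c$-NN problem can be solved with worst-case query time $O(n^\rho\log_{1/cR_0}n)$ and space $O(n^{1+\rho})$. Both bounds depend on $\delta$ only through a factor $\lceil\log_2(1/\delta)\rceil$.* □

We first define the hash. Take $K$ uniformly random orderings of $\Omega$. In each ordering, give every element a uniformly random label in $\mathbb Z_n$. All these choices are independent. Put

$$h(S)=\sum_{i=1}^K\big(\text{label of the first element of $S$ in ordering } i\big)\pmod n .$$

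The labels take one word per element, as a stored ordering does.

**Lemma 1** *If $Sim(S_1,S_2,S_3)=\mathcal R$, then*

$$\mathcal R^K\;\le\;Pr\big(h(S_1)=h(S_2)=h(S_3)\big)\;\le\;\mathcal R^K+\tfrac1n .$$

**Proof:** In one ordering, the three sets have the same first element exactly when the first element of their union lies in their intersection. This has probability $\mathcal R$. So with probability $\mathcal R^K$ it happens in all $K$ orderings, and then the hashes agree.

For any other choice of orderings, two of the sets have different first elements in some ordering. The difference of their hashes then contains some label exactly once. It is therefore uniform in $\mathbb Z_n$, and vanishes with probability $1/n$. □

**Proof of Theorem 1:** Let $K=\lfloor\log_{1/s}n\rfloor$ and $L=\lceil6n^\rho\rceil$. Then

$$ns^{K+1}\le1\qquad\text{and}\qquad R_0^K=(s^K)^\rho\ge n^{-\rho}.\tag{1}$$

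Draw independent copies $h_1,\dots,h_L$ of $h$. Table $j$ is an array of $n$ lists, with a pointer to each $S\in\mathcal C$ in list $h_j(S)$. The search is as follows.

> Visit the tables in order. In table $j$, if $h_j(S_1)=h_j(S_2)$, scan that list and return the first $S$ with $Sim(S_1,S_2,S)\ge s$. Pay $s$ for each rejected set, and pay $1$ on leaving any table. Give up as soon as the total paid is at least $L$.

The tables take $O(nL)$ words. Every search visits at most $L$ tables and tests at most $L/s+1$ sets, so it takes time $O(L(K+1/s))$. These are the required bounds, and any returned set is a valid answer.

Now suppose $Sim(S_1,S_2,S^*)\ge R_0$ for some $S^*\in\mathcal C$. Let $F_j$ count the sets $S\in\mathcal C$ with $Sim(S_1,S_2,S)<s$ and $h_j(S)=h_j(S_1)=h_j(S_2)$. Table $j$ costs at most $X_j=1+sF_j$. By Lemma 1 and (1),

$$E[X_j]\le1+sn\left(s^K+\tfrac1n\right)\le3 .$$

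Let $A_j$ be the event that $h_i(S^*)=h_i(S_1)=h_i(S_2)$ holds for no $i<j$. The search reaches table $j$ only if $A_j$ occurs. This event depends only on the earlier tables, so it is independent of $X_j$. By Lemma 1 and (1), its probability is at most $(1-n^{-\rho})^{j-1}$.

A failed search has paid at least $L$, since even running out of tables costs that much. Hence

$$L\cdot Pr(\text{failure})\;\le\;E[\text{total paid}]\;\le\;\sum_{j=1}^L Pr(A_j)\,E[X_j]\;\le\;3\sum_{j\ge1}(1-n^{-\rho})^{j-1}\;=\;3n^\rho\;\le\;\frac L2.\tag{2}$$

The search thus fails with probability at most $1/2$. Running $\lceil\log_2(1/\delta)\rceil$ independent copies reduces this to $\delta$. □

**The constants** For each copy, the proof gives space $O(n^{1+\rho})$ and time $O\big(n^\rho(\log_{1/s}n+1/s)\big)$, with absolute constants and for all parameter values. So the constant in the time bound of Theorem 1 is also absolute once $\log_{1/s}n\ge1/s$. Some condition of this kind is unavoidable, because $n^\rho\log_{1/s}n\to0$ when $n$ is fixed and $s\to0$. Rounding $K$ up, as in [11], instead costs a factor of up to $1/R_0$ in both time and space. Ahle [1] studies this rounding for thresholds that shrink with $n$.

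**$k$-way queries** Given $S_1,\dots,S_{k-1}$, form their intersection $I$ and their union $U$. For every $S$,

$$Sim(S_1,\dots,S_{k-1},S)=\frac{|I\cap S|}{|U\cup S|}=Sim(I,U,S).$$

If $I$ is empty, there is nothing to find. Otherwise we run the 3-way query $(I,U)$. After this preparation, the same tables and bounds serve every $k\ge2$.

## 5 The 3-way $c$-CP and 3-way $c$-BC Problems

Two variants in [11] keep the thresholds of Definition 1 and change which sets are unknown. In the *close pair* problem ($c$-CP), the query is one set, and we seek two members of $\mathcal C$ that complete the triple. In the *best cluster* problem ($c$-BC), we seek three members of $\mathcal C$. In both, we take the members to be distinct. The same argument recovers Theorems 3 and 4 of [11].

**Theorem 2** *For fixed $R_0$, $c$ and $\delta$, 3-way $c$-CP can be solved with worst-case query time $O(n^{2\rho}\log_{1/cR_0}n)$ and space $O(n^{1+2\rho})$. The 3-way $c$-BC problem can be solved in time $O(n^{1+2\rho}\log_{1/cR_0}n)$.* □

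**Proof of Theorem 2:** Replace $n$ by $N=n^2$ in the modulus of $h$ and in the definitions of $K$ and $L$. Store each table as $n$ pointers with their hash values, sorted by hash value.

Given $S_1$, locate the block with value $h_j(S_1)$ in table $j$ by binary search. Test the pairs in this block one at a time, with the same payments and budget as before. There are at most $N$ pairs in $\mathcal C$, and Lemma 1 applies to each pair together with $S_1$. So (2) holds with $N$ in place of $n$. The space is $O(nL)$ and the query time is $O(L(K+\log n+1/s))$. Independent copies again give failure probability at most $\delta$.

For $c$-BC, build these tables in time $O(nL(K+\log n))$. Query each member of $\mathcal C$, leaving it out of its own blocks. Every reported triple is valid. If some triple has resemblance at least $R_0$, the query for any fixed member of it succeeds with probability at least $1-\delta$. □

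## 6 Conclusions

Sub-linear $k$-way resemblance search follows from two elementary facts. A sum of randomly labeled minwise hashes collides with probability $\mathcal R^K$, up to an error of $1/n$. A search that pays at most $3$ per table in expectation, and stops at each table with probability at least $n^{-\rho}$, pays at most $3n^\rho$ in expectation. A budget of twice that amount gives the theorem.

## References

[1] T. D. Ahle. On the problem of $p_1^{-1}$ in locality-sensitive hashing. arXiv:2005.12065, 2020.

[2] A. Andoni and P. Indyk. *E2LSH 0.1 User Manual*, 2005.

[3] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29, 1997.

[4] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154, 1979.

[5] T. Christiani. Fast locality-sensitive hashing frameworks for approximate near neighbor search. In *SISAP*, pages 3–17, 2019. arXiv:1708.07586.

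[6] T. Christiani, R. Pagh, and M. Thorup. Confirmation sampling for exact nearest neighbor search. arXiv:1812.02603, 2018.

[7] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8:321–350, 2012.

[8] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, pages 604–613, 1998.

[9] H. Kaplan and J. Tenenbaum. Locality sensitive hashing for set-queries, motivated by group recommendations. arXiv:2004.07286, 2020.

[10] P. Li, A. C. König, and W. Gui. b-Bit minwise hashing for estimating three-way similarities. In *NIPS*, 2010.

[11] A. Shrivastava and P. Li. Beyond pairwise: Provably fast algorithms for approximate $k$-way similarity search. In *NIPS*, pages 791–799, 2013.

[12] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3):283–296, 1944.
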